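\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\SL}{\textsc{Min-SLDPC}}
\newcommand{\DPC}{\textsc{Min-DPC}}
\newcommand{\idle}{\operatorname{idle}}
\newcommand{\Copt}{C^{opt}_{max}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}

\title{The limits of minimum path covers for isomorphic coupled-task scheduling with compatibility constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study identical coupled-tasks on one processor under a compatibility graph, with sub-tasks of lengths $a>b>0$ separated by a delay $a+b$. Simonin, Darties, Giroudeau and K\"onig obtained a $1.37$-approximation of the schedule length on graph classes where a minimum path cover is computable in polynomial time, and left the complexity on such classes open. We prove three lower bounds. First, for all fixed $a>b>0$, the problem is NP-hard, and has no approximation scheme unless $\mathrm{P}=\mathrm{NP}$, on a subgraph-closed class where a minimum path cover is computable in linear time. Second, if a $\rho$-approximate path cover is supplied with the input, the best polynomial-time ratio for the \emph{processor idle time} is exactly $\rho\frac{a+b}{a}$, unless $\mathrm{P}=\mathrm{NP}$. Third, we determine for all $a>b>0$ the exact worst-case ratio of their algorithm, with ties between minimum covers broken arbitrarily. Its supremum is $\frac{10}{9}$, and the extremal examples are trees. In contrast, we solve the problem in polynomial time on cocomparability graphs and on graphs of bounded clique-width, which include all the classes named in the open question.
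\end{abstract}

\section{Introduction}

A coupled-task, in the sense of Shapiro \cite{Shapiro}, consists of two sub-tasks separated by an exact delay. A typical example is a sensor which sends a pulse and later listens for its echo. The processor may serve other sensors in the meantime, provided that their signals do not interfere. A compatibility graph records which tasks may be interleaved.

Simonin, Darties, Giroudeau and K\"onig \cite{SDGK} studied identical tasks whose delay equals their total processing time. They showed that a schedule is then a cover of the graph by disjoint paths, in which a path with one edge is cheaper than any other path. This discount is the only difference from the classical minimum path cover problem. We ask how much a solution of the classical problem helps in scheduling.

\subsection{Notations}

Graphs are finite and simple. For a graph $G=(V,E)$ we use the following notations:
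\begin{itemize}
\item $n=|V|$, and $c(G)$ is the number of connected components;
\item a \emph{cover} is a set of vertex-disjoint paths containing all the vertices;
\item a path with one vertex is a \emph{singleton}, and a path with two vertices is a \emph{pair};
\item $\pi(G)$ is the least number of paths in a cover, and a cover with $\pi(G)$ paths is \emph{minimum}. The problem of finding one is \DPC.
\end{itemize}
Deleting a set $S$ of vertices cuts $j$ disjoint paths into at most $j+|S|$ subpaths, which we call \emph{segments}. Hence
\begin{equation}\label{scatter}
\pi(G)\ge c(G-S)-|S|\qquad\text{for all }S\subseteq V.
\end{equation}

\subsection{Main problem formulation}

Throughout the paper, $a>b>0$ are integers. We consider the problem
\[
1\,|\,\text{coupled-task},\ (a_i=a,\ b_i=b,\ L_i=a+b),\ G\,|\,C_{max}.
\]
Each vertex of $G$ is a task, and two tasks may be interleaved only if they are adjacent. By \cite[Section 2.1]{SDGK}, this problem is equivalent to \textsc{Minimum Schedule-Linked Disjoint-Path Cover} (\SL):

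\begin{center}
\begin{tabular}{|p{0.88\textwidth}|}
\hline
\textbf{Instance:} a graph $G$ and integers $a>b>0$.\\
\textbf{Result:} a cover $\cP$ of $G$. A pair costs $a$ and every other path costs $a+b$. The sum of these costs, $\idle(\cP)$, is the idle time of the processor.\\
\textbf{Objective:} minimize the schedule length $C_{max}(\cP)=n(a+b)+\idle(\cP)$.\\
\hline
\end{tabular}
\end{center}
We reserve the word \emph{optimal} for a cover of least schedule length, and write $\Copt$ for this length.

\subsection{Related work}

Two strategies are analysed in \cite{SDGK}. Strategy $S_1$ schedules along a cover with at most $\rho\,\pi(G)$ paths and has ratio at most $\rho\frac{a+b}{a}$. Strategy $S_2$ schedules along a maximum matching and has ratio at most $\frac{3a+2b}{2a+2b}$. For $\rho=1$, the better of the two has ratio at most $\frac{1+\sqrt3}{2}\approx1.37$. The same paper lists classes on which \DPC{} is polynomial: trees, cacti, line graphs of cacti, block graphs, cographs, distance-hereditary graphs, bipartite permutation graphs and interval graphs. It leaves open the complexity of \SL{} on classes with this property. We know of no later answer. Other task lengths and other topologies are treated in \cite{SGKD,DGKS}.

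Costs that depend on path lengths have been studied elsewhere. Cai et al.\ \cite{Cai} minimize the number of singletons and pairs, regardless of the total number of paths. Kobayashi et al.\ \cite{Kob} introduce general length costs and, for certain binary costs, give hardness results and an algorithm for bounded treewidth.

Without the discount on pairs, our problem is essentially the $(1,2)$-TSP. Zhong \cite{Zhong} recently improved its approximation ratio from $\frac87$ \cite{BK} to $\frac{11}{10}+\varepsilon$. Ratios below $\frac{2639}{2634}$ are NP-hard \cite{LSZ}, as are ratios below $\frac{1141}{1140}$ on cubic graphs \cite{KS}. These lower bounds rest on the difficulty of computing $\pi(G)$, so they do not apply directly when a minimum cover is known.

\subsection{Contribution and organization of this paper}

Let $\cS$ be the class of graphs in which no two vertices of degree at least three are adjacent. It is closed under taking subgraphs. In Section~\ref{sec-cmplx} we show that \DPC{} is linear on $\cS$, whereas \SL{} is hard even to approximate. In Section~\ref{sec-approx} we prove that $S_1$ is the best possible use of a given cover for the idle time, and we find the exact ratios of the algorithms of \cite{SDGK} based on a minimum cover. Section~\ref{sec-topo} gives exact algorithms for the classes listed above. Table~\ref{tab} summarizes the results.

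\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Question} & \textbf{Known \cite{SDGK}} & \textbf{This paper}\\
\midrule
$C_{max}$ on the class $\cS$ & ratio $\le1.37$ & NP-hard below $1+\frac{b}{570(9a+8b)}$\\
Idle time, given a $\rho$-approximate cover & ratio $\le\rho\frac{a+b}{a}$ (implicit) & NP-hard below $\rho\frac{a+b}{a}$\\
Ratio of $S_1$ for $C_{max}$, $\rho=1$ & $\le\frac{a+b}{a}$ & exactly $\frac{4a+4b}{4a+3b}$\\
Better of $S_1,S_2$ over all $a>b$, $\rho=1$ & $\le1.37$ & supremum exactly $\frac{10}{9}$\\
The eight classes listed above & open & polynomial\\
\bottomrule
\end{tabular}
\caption{Results for $a>b>0$ and delay $a+b$}\label{tab}
\end{table}

\section{Computational complexity}\label{sec-cmplx}

\subsection{A class on which \DPC{} is easy}

\begin{lemma}\label{easy}
\DPC{} can be solved in linear time on $\cS$.
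\end{lemma}

\begin{proof}
We may assume that $G$ is connected and is not a cycle. At each vertex of degree $d\ge3$, discard $d-2$ incident edges. No edge has two such endpoints, so every cover omits at least as many edges as we have discarded. The remaining graph is a disjoint union of paths and cycles.

Each remaining cycle $Z$ contains a vertex $v$ of degree at least three in $G$. Let $vw$ be a discarded edge. As $w$ has degree at most two in $G$, it is an end of a remaining path. Restore $vw$ and discard an edge of $Z$ at $v$. This merges $Z$ into that path and preserves the number of edges. After one such exchange per cycle, we have a cover with the largest possible number of edges, hence with the fewest paths.
\end{proof}

\subsection{From \DPC{} on cubic graphs to \SL{} on $\cS$}

Let $H$ be a cubic graph with $N$ vertices. Replace each edge of $H$ by a path with three edges, called its \emph{middle} edge and its two \emph{outer} edges. The resulting graph $H^*$ belongs to $\cS$, has $4N$ vertices and has maximum degree three.

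\begin{lemma}\label{subdiv}
The least idle time of a cover of $H^*$ is $\frac{aN}{2}+b\,\pi(H)$. From any cover $\cQ$ of $H^*$ one can compute in polynomial time a cover of $H$ with $p'$ paths, where $\frac{aN}{2}+bp'\le\idle(\cQ)$.
\end{lemma}

\begin{proof}
Take a minimum cover of $H$, with $p=\pi(H)$ paths and edge set $F$. Ends of different paths are not adjacent. Since $H$ is cubic, an end of a non-singleton path therefore has an edge outside $F$ leading to an interior vertex of some path, and a singleton has three such edges.

In $H^*$, select all middle edges and both outer edges of each edge of $F$. Complete the degree of each vertex $v$ of $H$ to two with outer edges at $v$, taken from edges of $H$ that lead to interior vertices as above. The selected graph has maximum degree two. It is acyclic, because only the edges of $F$ have all three parts selected. It has $\frac{3N}{2}+2N$ edges, so it is a cover with $\frac N2$ paths. Exactly $\frac{3N}{2}-(N-p)-2p=\frac N2-p$ edges of $H$ have no selected outer edge, and their middle edges are pairs. The idle time is thus at most $\frac{aN}{2}+bp$.

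Conversely, let $\cQ$ be any cover of $H^*$. Suppose that it uses $2N-\delta_1$ outer edges and $\frac{3N}{2}-\delta_2$ middle edges. Then $\delta_1,\delta_2\ge0$, and $\cQ$ has $\frac N2+\delta$ paths, where $\delta=\delta_1+\delta_2$. Let $F'$ be the set of edges of $H$ whose three parts are all used. It is the edge set of a cover of $H$ with $p'=N-|F'|$ paths.

Let $f_1$ and $f_2$ count the pairs of $\cQ$ that are outer and middle edges, respectively. A pair of the first kind contains a vertex of $H$ of degree one in $\cQ$, so $f_1\le\delta_1$. The $f_2$ edges of $H$ carrying a pair of the second kind have no outer edge used. An edge of $H$ has two outer edges used only if it lies in $F'$ or its middle edge is unused. Counting outer edges gives
\[
2N-\delta_1\le\tfrac{3N}{2}-f_2+|F'|+\delta_2 .
\]
Hence $f_1+f_2\le\frac N2-p'+2\delta$, and
\[
\idle(\cQ)\ge(a+b)\left(\tfrac N2+\delta\right)-b\left(\tfrac N2-p'+2\delta\right)
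=\tfrac{aN}{2}+bp'+(a-b)\delta .
\]
Both statements follow, since $a>b$ and $p'\ge\pi(H)$.
\end{proof}

\begin{theorem}\label{hard}
Fix $a>b>0$. \SL{} is NP-hard on the planar graphs of $\cS$ of maximum degree three. On the graphs of $\cS$ of maximum degree three, it is NP-hard to approximate within any constant smaller than
\[
1+\frac{b}{570\,(9a+8b)} .
\]
\end{theorem}

\begin{proof}
Put $K=\frac{9a+8b}{2}$ and $p=\pi(H)$. By Lemma~\ref{subdiv}, the optimal schedule length of $H^*$ is $KN+bp$. Deciding whether $p=1$ is NP-complete for planar cubic graphs \cite[Problem GT39]{GJ}, and subdivision preserves planarity. This proves the first statement.

For the second, give distance $1$ to adjacent vertices of $H$ and distance $2$ to non-adjacent ones. Karpinski and Schmied \cite[Theorem 2]{KS} proved that, for cubic $H$, the shortest tour is NP-hard to approximate within any constant smaller than $\frac{1141}{1140}$. Every tour has length at least $N+p-1$, and a cover with $p'$ paths gives a tour of length at most $N+p'$.

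Suppose that \SL{} has a $(1+\eta)$-approximation on the graphs $H^*$, where $\eta K/b<\frac1{1140}$. Lemma~\ref{subdiv} yields a cover of $H$ with $KN+bp'\le(1+\eta)(KN+bp)$. As $b\le K$, we get $p'-p\le\frac{\eta K}{b}(N+p)$. The resulting tour has ratio at most
\[
\frac{N+p'}{N+p-1}\le\left(1+\frac{\eta K}{b}\right)\left(1+\frac1N\right).
\]
For large $N$ this is bounded by a constant smaller than $\frac{1141}{1140}$. Smaller instances can be solved by enumeration.
\end{proof}

\section{Limits of approximation for \SL}\label{sec-approx}

\subsection{The idle time}

A cover with at most $\rho\,\pi(G)$ paths has idle time at most $\rho(a+b)\pi(G)$, and every cover has idle time at least $a\,\pi(G)$. So the factor $\rho\frac{a+b}{a}$ of \cite[Section 4.2]{SDGK} holds for the idle time alone. In this form it cannot be improved, whatever polynomial-time computation is applied to the cover.

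\begin{theorem}\label{threshold}
Fix $a>b>0$, a rational $\rho\ge1$ and $\varepsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm which receives a graph $G$ and a cover with at most $\rho\,\pi(G)$ paths approximates the least idle time within $\rho\frac{a+b}{a}-\varepsilon$.
\end{theorem}

\begin{proof}
Papadimitriou and Steiglitz \cite{PS} proved the following problem NP-complete, in order to show that a given tour is hard to improve. Given a graph $H$ and a Hamiltonian path $v_1\dots v_N$ of $H$, with $N\ge3$, decide whether $H$ has a Hamiltonian cycle.

\emph{Construction.} A \emph{block} is a copy of $H$ with a new vertex $s$ adjacent to $v_1$. It will have at most two outside neighbours. Its \emph{centre} is adjacent to $s$ and to no other vertex of the block. Its \emph{gate}, if it has one, is adjacent in the block exactly to $v_1$ and to the neighbours of $v_1$ in $H$.

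Choose a constant $m$ such that $r=\rho m$ is an integer and
\begin{equation}\label{gap}
\frac{r(a+b)}{am+a+b}>\rho\,\frac{a+b}{a}-\varepsilon .
\end{equation}
The graph $G$ consists of units $U_1,\dots,U_r$. Unit $U_i$ contains a vertex $z_i$ and a \emph{first} block with centre $z_i$. It is completed as follows.
\begin{itemize}
\item If $i\le m$, add a \emph{pendant edge} $x_iy_i$ and join $x_i$ to $z_i$. The \emph{entry} of $U_i$ is $z_i$.
\item If $i>m$, add a second block with centre $z_i$ and a new gate $g_i$. The entry of $U_i$ is $g_i$.
\end{itemize}
For $i<r$, the gate of the first block of $U_i$ is the entry of $U_{i+1}$.

Each unit has an explicit Hamiltonian path, namely
\[
y_i\,x_i\,z_i\,s\,v_1\dots v_N
\qquad\text{or}\qquad
v'_N\dots v'_2\,g_i\,v'_1\,s'\,z_i\,s\,v_1\dots v_N ,
\]
where primes refer to the second block. We supply these $r$ paths as the cover. Deleting $z_1,\dots,z_m$ leaves $2m$ components, so $\pi(G)\ge m$ by \eqref{scatter}. Thus $r\le\rho\,\pi(G)$, as required.

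\emph{Suppose that $H$ has a Hamiltonian cycle.} Every block then has a Hamiltonian path from $s$ to a neighbour of $v_1$ in $H$. A single path can visit the units in order, crossing each second block from gate to centre and each first block from centre to gate. It covers everything except the $m$ pendant edges, which we take as pairs. The idle time is $am+a+b$.

\emph{Suppose that $H$ has no Hamiltonian cycle.} We show that every cover $\cQ$ has idle time at least $r(a+b)$. Charge half the cost of each path to each of its ends, counting a singleton as two ends. There are $2r$ blocks and pendant edges in total, so it suffices to show that each receives at least $\frac{a+b}{2}$.

The leaf $y_i$ is always an end. If its path is a pair, this pair is $x_iy_i$, and the pendant edge receives $a>\frac{a+b}{2}$. Otherwise $y_i$ alone receives at least $\frac{a+b}{2}$.

Now suppose that a block $B$ receives less than $\frac{a+b}{2}$. Two ends would bring at least $a$. So either $B$ contains no end, or it contains exactly one and this end belongs to a pair. Restrict $\cQ$ to $B$, and call the resulting paths \emph{pieces}. Each of the two extremities of a piece is an end of $\cQ$ or is attached by an edge of $\cQ$ to the centre or the gate. There is at most one attachment to the centre and there are at most two to the gate.
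\begin{itemize}
\item If $B$ contains no end, each piece needs two attachments, so there is only one piece. It is a Hamiltonian path of $B$ starting with $s\,v_1$. Its last vertex is attached to the gate and is therefore a neighbour of $v_1$ in $H$. This gives a Hamiltonian cycle of $H$, a contradiction.
\item If the only end in $B$ belongs to a pair, this pair contains the centre or the gate. There is a further piece in $B$, and both its extremities must be attached to the other outside neighbour. This is impossible in a set of disjoint paths.
\end{itemize}
By \eqref{gap}, an algorithm with the stated ratio returns an idle time below $r(a+b)$ exactly when $H$ has a Hamiltonian cycle.
\end{proof}

\subsection{The schedule length}

For the schedule length, a minimum cover is much better than the bound $\frac{a+b}{a}$ suggests. The key is an inequality between minimum covers and matchings. Its proof combines the easy direction of the Tutte--Berge formula with a successor argument in the manner of Chv\'atal and Erd\H{o}s \cite{CE}.

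\begin{lemma}\label{count}
Let $\cP$ be a minimum cover with $k$ paths, of which $f$ are pairs. If a maximum matching of $G$ misses $d$ vertices, then $3k\le n+2d+f$.
\end{lemma}

\begin{proof}
Let $s$ be the number of singletons of $\cP$. The lemma follows by adding the inequalities
\begin{align}
4k-2s&\le n+d+2f,\label{first}\\
2k+2s&\le n+3d.\label{second}
\end{align}

Call a path of $\cP$ \emph{open} if its ends are distinct and not adjacent, and let $X$ be the set of interior vertices of open paths. Each vertex outside $X$ can be made an end by reordering its own path. By minimality, no edge of $G-X$ joins two different paths. The components of $G-X$ are therefore the individual ends of the open paths and the vertex sets of the other paths.

The number $d$ is at least the number of odd components of $G-X$ minus $|X|$. An open path with $\ell$ vertices contributes $4-\ell$ to this difference. Any other path contributes $1$ if $\ell$ is odd and $0$ if $\ell$ is even. This is at least $4-\ell$ for $\ell\ge3$, and equals $(4-\ell)-2$ for $\ell\le2$. Hence $d\ge4k-n-2s-2f$, which is \eqref{first}.

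For \eqref{second}, fix a maximum matching and let $Y$ be the set of vertices matched to singletons of $\cP$. Then $|Y|\ge s-d$. Write $u_y$ for the singleton matched to $y\in Y$. By minimality, $y$ is an interior vertex of its path. Orient the paths and let $y^+$ be the successor of $y$. Replacing every arc $yy^+$, $y\in Y$, by $yu_y$ gives another oriented minimum cover $\cP'$.

Let $J$ consist of the $k$ first vertices of the paths of $\cP'$ and the $|Y|$ vertices $u_y$, which are last vertices. Ends of different paths of $\cP'$ are not adjacent. So an edge inside $J$ would join some $u_y$ to the first vertex $w$ of its path in $\cP'$. By minimality of $\cP$, the vertex $w$ is not a first vertex in $\cP$. Hence $w=z^+$ for some $z\in Y\setminus\{y\}$. But then replacing $zz^+$ in $\cP$ by the two edges $zu_z$ and $u_yz^+$ reduces the number of paths, a contradiction.

Thus $J$ is independent. It contains at most one vertex of each matching edge, so $k+s-d\le|J|\le\frac{n+d}{2}$. This is \eqref{second}.
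\end{proof}

In the next theorem, a worst-case ratio is a supremum over all graphs and over all minimum covers that $S_1$ may use.

\begin{theorem}\label{ratio}
Let $a>b>0$. With a minimum cover, the worst-case ratio of $S_1$ for the schedule length is $\frac{4a+4b}{4a+3b}$. The worst-case ratio of the better of $S_1$ and $S_2$ is
\[
R(a,b)=
\begin{cases}
\dfrac{4a+4b}{4a+3b}&\text{if }a\ge2b,\\[3mm]
\dfrac{(a+b)(3a+2b)}{3a^2+4ab+2b^2}&\text{if }b<a<2b.
\end{cases}
\]
Both ratios are approached on trees. Moreover $R(a,b)<\frac{10}{9}$, and $R(a,b)\to\frac{10}{9}$ as $a/b\to1$.
\end{theorem}

\begin{proof}
Take $a+b$ as the unit of time, and put $\theta=\frac{a}{a+b}\in(\frac12,1)$ and $\beta=1-\theta$. The two expressions for $R$ become $\frac{4}{3+\theta}$ for $\theta\ge\frac23$ and $\frac{2+\theta}{2+\theta^2}$ for $\theta<\frac23$.

\emph{Upper bounds.} Use the notation of Lemma~\ref{count}. Every cover has at least $k$ paths. At least $d$ of them have an odd number of vertices, since otherwise alternate edges would form a matching missing fewer than $d$ vertices. These paths are not pairs, so
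\[
\Copt\ge\Lambda:=n+\theta k+\beta d .
\]
The two strategies give the lengths
\[
C_1=n+k-\beta f,\qquad C_2=n+\theta\,\frac{n-d}{2}+d .
\]
By Lemma~\ref{count},
\[
(3+\theta)C_1-4\Lambda=\beta\bigl(3k-n-(3+\theta)f-4d\bigr)\le0 ,
\]
so $C_1\le\frac{4}{3+\theta}\Copt$. Next, the weights $\theta(2+\theta)$ and $2\beta$ add up to $2+\theta^2$. Therefore
\begin{align*}
(2+\theta^2)\min\{C_1,C_2\}&\le\theta(2+\theta)C_1+2\beta C_2\\
&\le\theta(2+\theta)(n+k)+\beta(2+\theta)n+\beta(2-\theta)d\ \le\ (2+\theta)\Lambda .
\end{align*}

\emph{Lower bounds.} Take a path $u_0x_1u_1\dots x_mu_m$ and extend it beyond $u_m$ by $2r$ new vertices. Call this path the \emph{spine}. Attach to each $x_i$ two legs, each a path on two new vertices. The resulting tree has $n=6m+2r+1$ and $d=1$.

Cover each $x_i$ and its legs by a path on five vertices. Cover the rest by the singletons $u_0,\dots,u_{m-1}$ and the part of the spine starting at $u_m$. This cover has $2m+1$ paths and no pair. It is minimum by \eqref{scatter}, because deleting the $x_i$ leaves $3m+1$ components. On the other hand, the spine and the $2m$ legs form a cover with $2m$ pairs. Hence
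\[
C_1=8m+2r+2,\qquad C_2=(2+\theta)(3m+r)+2,\qquad \Copt\le(6+2\theta)m+2r+2 .
\]
With $r=0$ and $m\to\infty$, the ratio of $S_1$ tends to $\frac{4}{3+\theta}$. If $\theta\ge\frac23$, then $C_2\ge C_1$ on these trees, so the better of the two strategies has the same ratio.

If $\theta<\frac23$, take $r=\lfloor(\frac2\theta-3)m\rfloor$. Both $C_1$ and $C_2$ are then $\frac{2m}{\theta}(2+\theta)+O(1)$, while $\Copt\le\frac{2m}{\theta}(2+\theta^2)+O(1)$. The ratio tends to $\frac{2+\theta}{2+\theta^2}$.

Finally, $10(2+\theta^2)-9(2+\theta)=(2\theta-1)(5\theta-2)$ is positive for $\theta>\frac12$ and vanishes at $\theta=\frac12$. This gives the last statement.
\end{proof}

Lemma~\ref{easy} and Theorems~\ref{hard} and~\ref{ratio} determine the order of the unavoidable error on $\cS$.

\begin{corollary}
Fix $a>b>0$. Unless $\mathrm{P}=\mathrm{NP}$, the infimum of the polynomial-time ratios for \SL{} on $\cS$ lies between $1+\frac{b}{570(9a+8b)}$ and $1+\frac{b}{4a+3b}$. In particular, it is $1+\Theta(b/a)$.
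\end{corollary}

\section{Instances with particular topologies}\label{sec-topo}

By Theorem~\ref{hard}, an exact algorithm for \SL{} must use more than the tractability of \DPC. We show that the classes named in \cite{SDGK} have enough additional structure.

\subsection{Cocomparability graphs}

A graph is a \emph{cocomparability graph} if its vertices carry a partial order $<$ in which two distinct vertices are incomparable exactly when they are adjacent. The class contains the interval graphs and the permutation graphs. It is closed under taking induced subgraphs, adding a universal vertex, and replacing a vertex by a clique of copies. We use two known facts about these graphs.
\begin{enumerate}
\item[(F1)] We have $\pi(G)=\max_{S\subseteq V}\bigl(c(G-S)-|S|\bigr)$ \cite{DKS}, and a minimum cover can be found in polynomial time \cite{DDKS}; see also \cite{CDH}.
\item[(F2)] A longest path can be found in polynomial time \cite{MC}.
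\end{enumerate}

\begin{lemma}\label{coco}
In a cocomparability graph, every optimal cover is a minimum cover.
\end{lemma}

\begin{proof}
For vertex sets, write $A<B$ if every vertex of $A$ is below every vertex of $B$. If two disjoint connected sets have no edge between them, one is below the other. Indeed, a vertex comparable to both ends of an edge cannot lie between them.

A \emph{chain} in $U\subseteq V$ is a possibly empty sequence $A_1<\dots<A_t$ of non-empty subsets of $U$, called its \emph{terms}. Its weight is $\sum_i(|A_i|+1)$. Let $h(U)$ be the largest weight of a chain in $U$. For $S\subseteq U$, the components of $G[U]-S$ form a chain of weight $|U|-|S|+c(G[U]-S)$. Conversely, the union of a chain with $t$ terms induces at least $t$ components. So (F1) gives
\begin{equation}\label{height}
h(U)=|U|+\pi(G[U]),
\end{equation}
where the empty graph has $\pi=0$.

Consider an optimal cover with pairs $e_1,\dots,e_m$ and $k$ other paths, and let $W$ be the vertex set of these other paths. Every path costs at most $a+b$, and $a+b<2a$. Optimality therefore implies, for all $i\ne j$,
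\[
\pi(G[W])=k,\qquad\pi(G[W\cup e_i])=k+1,\qquad\pi(G[W\cup e_i\cup e_j])=k+2 .
\]
This settles the case $m\le1$, so let $m\ge2$. By the last equality no edge joins two pairs, and we may assume $e_1<\dots<e_m$. Let $D_i$ and $U_i$ be the sets of vertices of $W$ below and above $e_i$, respectively, and put $B_i=U_i\cap D_{i+1}$.

By \eqref{height}, the set $W\cup e_i\cup e_{i+1}$ has a chain of weight $h(W)+6$. Removing the four vertices of $e_i\cup e_{i+1}$, and any terms that become empty, must lower its weight by at least $6$. Adjacent vertices cannot lie in different terms, so at most two terms become empty. It follows that $e_i$ and $e_{i+1}$ are themselves terms of the chain. Hence
\begin{equation}\label{split}
h(W)\le h(D_i)+h(B_i)+h(U_{i+1})\qquad(1\le i<m).
\end{equation}
Concatenating chains shows that $h(D_{i+1})+h(U_{i+1})\le h(W)$. With \eqref{split}, this gives $h(D_{i+1})\le h(D_i)+h(B_i)$. Substituting repeatedly in \eqref{split} for $i=m-1$, we obtain
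\[
h(W)\le h(D_1)+h(B_1)+\dots+h(B_{m-1})+h(U_m).
\]
Now concatenate heaviest chains of $D_1,B_1,\dots,B_{m-1},U_m$, with $e_1,\dots,e_m$ inserted between them. This gives $h(V)\ge h(W)+3m$. By \eqref{height}, $\pi(G)\ge k+m$.
\end{proof}

\begin{theorem}\label{cocoalg}
For $a>b>0$, \SL{} can be solved in polynomial time on cocomparability graphs.
\end{theorem}

\begin{proof}
Put $p=\pi(G)$. By Lemma~\ref{coco}, it suffices to find a minimum cover with as many pairs as possible.

We first compute a set $S$ with $c(G-S)=p+|S|$. As long as the deletion of some vertex increases $\pi$, necessarily by one, delete it and put it in $S$. In the final graph, no non-empty set attains the maximum in (F1), since deleting one of its vertices would increase $\pi$. Thus $c(G-S)=\pi(G-S)=p+|S|$.

A minimum cover has at most $p+|S|$ segments and meets every component of $G-S$. So each component is one segment. Also no path has an end in $S$, for there would then be fewer segments. Consequently every pair of a minimum cover is a component of $G-S$.

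Form $G^+$ by replacing each isolated vertex of $G-S$ by a triangle of copies, and let $n^+$ be its order. All components of $G^+-S$ have at least two vertices. For $0\le f<p$, we claim that the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ has a minimum cover with at least $f$ pairs;
\item[(ii)] some set of at most $p-f$ disjoint paths of $G^+$ contains at least $n^+-2f$ vertices.
\end{enumerate}
Given (i), remove $f$ pairs and expand the replaced vertices in the other paths. This gives (ii).

Given (ii), the paths have at most $p-f+|S|$ segments, so they miss at least $f$ whole components of $G^+-S$. They miss at most $2f$ vertices. Hence they miss exactly $f$ components of two vertices each, they contain all other vertices, and each other component is one segment. In particular, the vertices of each new triangle are consecutive on a path. Contract these triangles and add the $f$ missed components as pairs. This gives (i).

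To test (ii) and find the paths, add $p-f-1$ universal vertices to $G^+$, compute a longest path by (F2), and delete the added vertices. The result covers as many vertices of $G^+$ as is possible with at most $p-f$ paths.

We return the cover obtained for the largest feasible $f<p$. It has the maximum number of pairs if this maximum is below $p$. If the maximum is $p$, then $n=2p$, and a minimum cover with at least $p-1$ pairs consists entirely of pairs.
\end{proof}

\subsection{Graphs of bounded clique-width}

The remaining classes need only a small extension of the dynamic program of Espelage, Gurski and Wanke \cite{EGW} for Hamiltonian paths.

\begin{lemma}\label{cw}
\SL{} can be solved in polynomial time on every class of bounded clique-width.
\end{lemma}

\begin{proof}
By \cite{OS}, we can compute in polynomial time an expression for $G$ with a constant number $w$ of labels. It builds $G$ from labelled vertices by disjoint unions, relabellings, and joins that add all edges between two label classes.

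The \emph{type} of a path records the labels of its ends and whether it has one, two, or at least three vertices. The \emph{profile} of a cover counts its paths of each type. There are at most $(n+1)^{3w^2}$ profiles, and the profile determines the idle time. For each subexpression we compute all attainable profiles, with one cover for each.

A union adds profiles, and a relabelling renames types. For a join of labels $i$ and $j$, close the set of profiles under the following operation: link an end labelled $i$ of one path to an end labelled $j$ of another. Its availability and its effect depend only on the types. Every cover of the new graph is reached, since its new edges can be inserted one at a time into a cover of the old graph. At the root we choose a cheapest profile.
\end{proof}

\begin{corollary}
For $a>b>0$, \SL{} is polynomial on trees, cacti, line graphs of cacti, block graphs, cographs, distance-hereditary graphs, bipartite permutation graphs and interval graphs.
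\end{corollary}

\begin{proof}
Theorem~\ref{cocoalg} covers the last two classes. Trees, block graphs and cographs are distance-hereditary, and distance-hereditary graphs have clique-width at most three \cite{GR}. Cacti have treewidth at most two, so they and their line graphs have bounded clique-width \cite{CO,GW}. Lemma~\ref{cw} applies to all of these.
\end{proof}

\section{Conclusion}

For $a>b>0$ and delay $a+b$, the discount on pairs is enough to make scheduling hard. \SL{} is polynomial on each class for which \cite{SDGK} cites an exact algorithm for \DPC, but it is hard to approximate on $\cS$, where \DPC{} is linear. When a $\rho$-approximate cover is supplied, the factor $\rho\frac{a+b}{a}$ is the exact threshold for the idle time unless $\mathrm{P}=\mathrm{NP}$. For the schedule length, the guarantee $1.37$ of the combined strategy can be lowered to $\frac{10}{9}$, and no further if the minimum cover is arbitrary.

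Two questions remain. The first is the exact approximation threshold for the schedule length on $\cS$, since our bounds on its excess over $1$ differ by a large constant factor. The second concerns Theorem~\ref{threshold}, which supplies a cover of $G$ only. We do not know whether the threshold $\frac{a+b}{a}$ is also reached on a class that is closed under induced subgraphs and on which \DPC{} is polynomial.

\begin{thebibliography}{99}
\small
\bibitem{BK} P. Berman, M. Karpinski. 8/7-approximation algorithm for (1,2)-TSP. \emph{Proc. SODA}, 641--648, 2006.
\bibitem{Cai} Y. Cai, G. Chen, Y. Chen, R. Goebel, G. Lin, L. Liu, A. Zhang. Approximation algorithms for two-machine flow-shop scheduling with a conflict graph. arXiv:1803.02862, 2018.
\bibitem{CE} V. Chv\'atal, P. Erd\H{o}s. A note on Hamiltonian circuits. \emph{Discrete Math.} 2, 1972.
\bibitem{CDH} D. G. Corneil, B. Dalton, M. Habib. LDFS-based certifying algorithm for the minimum path cover problem on cocomparability graphs. \emph{SIAM J. Comput.} 42, 2013.
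\bibitem{CO} B. Courcelle, S. Olariu. Upper bounds to the clique width of graphs. \emph{Discrete Appl. Math.} 101, 2000.
\bibitem{DDKS} P. Damaschke, J. S. Deogun, D. Kratsch, G. Steiner. Finding Hamiltonian paths in cocomparability graphs using the bump number algorithm. \emph{Order} 8, 383--391, 1992.
\bibitem{DGKS} B. Darties, R. Giroudeau, J.-C. K\"onig, G. Simonin. Some complexity and approximation results for coupled-tasks scheduling problem according to topology. arXiv:1706.02214, 2017.
\bibitem{DKS} J. S. Deogun, D. Kratsch, G. Steiner. 1-tough cocomparability graphs are hamiltonian. \emph{Discrete Math.} 170, 1997.
\bibitem{EGW} W. Espelage, F. Gurski, E. Wanke. How to solve NP-hard graph problems on clique-width bounded graphs in polynomial time. \emph{Proc. WG}, 2001.
\bibitem{GJ} M. R. Garey, D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GR} M. C. Golumbic, U. Rotics. On the clique-width of some perfect graph classes. \emph{Int. J. Found. Comput. Sci.} 11, 2000.
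\bibitem{GW} F. Gurski, E. Wanke. Line graphs of bounded clique-width. \emph{Discrete Math.} 307, 2007.
\bibitem{KS} M. Karpinski, R. Schmied. Approximation hardness of graphic TSP on cubic graphs. \emph{RAIRO Oper. Res.} 49, 2015. arXiv:1304.6800.
\bibitem{Kob} K. Kobayashi, G. Lin, E. Miyano, T. Saitoh, A. Suzuki, T. Utashima, T. Yagita. Path cover problems with length cost. \emph{Algorithmica} 85, 2023.
\bibitem{LSZ} P. Liu, J. Spalding-Jamieson, D. W. Zheng. Improved approximation and hardness bounds for $\beta$-TSP. arXiv:2611.09421, 2026.
\bibitem{MC} G. B. Mertzios, D. G. Corneil. A simple polynomial algorithm for the longest path problem on cocomparability graphs. \emph{SIAM J. Discrete Math.} 26, 2012. arXiv:1004.4560.
\bibitem{OS} S. Oum, P. Seymour. Approximating clique-width and branch-width. \emph{J. Combin. Theory Ser. B} 96, 2006.
\bibitem{PS} C. H. Papadimitriou, K. Steiglitz. On the complexity of local search for the traveling salesman problem. \emph{SIAM J. Comput.} 6, 1977.
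\bibitem{Shapiro} R. D. Shapiro. Scheduling coupled tasks. \emph{Naval Res. Logist. Quart.} 27, 1980.
\bibitem{SDGK} G. Simonin, B. Darties, R. Giroudeau, J.-C. K\"onig. Isomorphic coupled-task scheduling problem with compatibility constraints on a single processor. \emph{J. Scheduling} 14(5), 501--509, 2011. arXiv:1706.02202.
\bibitem{SGKD} G. Simonin, R. Giroudeau, J.-C. K\"onig, B. Darties. Theoretical aspects of scheduling coupled-tasks in the presence of compatibility graph. \emph{Algorithmic Oper. Res.} 7(1), 1--12, 2012.
\bibitem{Zhong} X. Zhong. Improved approximation ratio for the (1,2)-TSP via an asymptotically tight analysis of $k$-Opt. arXiv:2612.22863, 2026.
\end{thebibliography}

\end{document}
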